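\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mch}{\leftrightarrow}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newenvironment{pf}{\noindent\emph{Proof:} }{\hfill$\diamond$\par\smallskip}

\title{The price of distributed source coding for arbitrary fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much can be lost when the sensors of a network encode their
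measurements separately instead of jointly. Snapshots are independent and
identically distributed in time, but their spatial law and the number of sensors
are arbitrary. Codes may use long blocks and the source statistics, and there is no
feedback. Call a pair of factors $(a,b)$ universal if, for every finite-valued
source, a centralized rate $R$ at distortion $D$ guarantees a distributed sum rate
$aR$ at distortion $bD$. We find all universal pairs for two error criteria. For
squared error they are given by $a>1$ and $b\ge\beta$, where
$\beta=a\log\frac{a}{a-1}$. For absolute error, and for binary Hamming distortion,
they are given by $a>1$ and $b\ge\beta+\sqrt{\beta^2-2a(\beta-1)}$. The smallest
common factor is therefore $e/(e-1)$ in the first case and $2$ in the second. The
same factors hold, in the limit of many sensors, for every field on $[0,1]$ that is
continuous in the corresponding mean, and they cannot be improved even for
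stationary fields. We then consider an arbitrary per-sample distortion measure with
minimum zero. We show that a universal pair exists if and only if a constant
defined through the less noisy order is finite, and we bound the best pairs from
both sides in terms of this constant. For the error $|x-\hat x|^p$, a universal
pair exists exactly when $p\le2$.
\end{abstract}

\section{Introduction}

Consider $N$ sensors that measure a random field on $[0,1]$ and report to a fusion
center. Each sensor sees only its own samples. A single encoder with access to the
whole field could do at least as well, and we ask how much better it can be. For
lossless reconstruction of a discrete source it has no advantage in sum
rate~\cite{sw}. For lossy reconstruction it does have one. The best distributed
performance is known only in special cases, such as two Gaussian
sources~\cite{wtv} and two sources under logarithmic loss~\cite{cw}.

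Kashyap, Lastras-Monta\~no, Xia and Liu~\cite{klxl} took up this question for a
stationary Gaussian field. It was known that identical scalar quantizers need an
unbounded sum rate as $N$ grows~\cite{marco}. They showed that Berger--Tung coding
keeps the sum rate bounded, and that its excess over the rate of a centralized
reference scheme is bounded too. Their bounds depend on the autocorrelation
function and on the target distortion. Neuhoff and Pradhan~\cite{np} evaluated the
limiting Berger--Tung rate of a stationary Gaussian process in terms of its
spectrum.

Bounded rates carry over to non-Gaussian fields, because Gaussian sources are the
hardest to compress among those with a given covariance~\cite{saaw}. A comparison
with centralized coding does not carry over in this way. A field made of edges,
or drawn from a small set of patterns, may be far more compressible than its
covariance suggests, and this structure may be invisible at any one sensor. The
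standard tool for general sources is Zamir's rate loss bound~\cite{zamir}, whose
argument gives a loss of at most half a bit \emph{per encoder} under squared error.
In a dense network the whole rate per encoder is of order $1/N$, so this allowance
is too large to be informative. Rate loss for non-Gaussian sources has also been
studied in the CEO problem~\cite{akg}, where one hidden variable is reconstructed
rather than the measurements themselves.

In this paper we compare the two kinds of coding by factors in rate and in
distortion. We show that there are factors that depend on neither the source nor
$N$, we find the best ones for squared and for absolute error, and we identify the
distortion measures for which such factors exist.

The rest of this section states the problem and the results.
Section~\ref{sec:dsc} gives the coding schemes. Section~\ref{sec:ref} proves the
converse bounds by comparison with a scheme that has additional information.
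Examples are in Section~\ref{sec:examples} and conclusions in
Section~\ref{sec:concl}. Three arguments are deferred to the appendices.

\subsection{Problem statement}

\subsubsection{Model for the spatial process}

A \emph{finite source} is a random vector $\bX=(X_1,\ldots,X_N)$ that takes
finitely many values in $\cX^N$. The alphabet $\cX$ itself may be infinite. Nothing
else is assumed about the joint law.

For $p\in\{1,2\}$, an \emph{$L^p$-continuous field} is a jointly measurable real
process $\{X(s),s\in[0,1]\}$ with $\E|X(s)|^p<\infty$ and
$\E|X(s)-X(s')|^p\to0$ as $s'\to s$. It need not be Gaussian or stationary.

In both models, the snapshots at times $i=1,2,\ldots$ are independent copies of the
source. Logarithms are natural, and $y_+=\max\{y,0\}$.

\subsubsection{Assumptions on the sensor network}

Sensor $k$ observes $X_k$ or, for a field, $X(s_k)$. Unless stated otherwise,
$s_k=\frac{2k-1}{2N}$. In a \emph{distributed code} of blocklength $m$, sensor $k$
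maps its $m$ observations to one of at most $e^{mR_k}$ messages, and the fusion
center forms the reconstruction from all the messages. The sensors receive nothing
from each other or from the fusion center. A \emph{centralized code} has one
encoder, which observes the entire source. Codes of both kinds may depend on the
law of the source.

\subsubsection{Error criterion}

A \emph{distortion measure} is a function $d:\cX\times\hat\cX\to[0,\infty)$ with
$\inf_{\hat x}d(x,\hat x)=0$ for every $x$. The distortion of a code is the
expectation of $d$, averaged over time and over the sensors. For a field, the
average over sensors is replaced by the integral over $[0,1]$. For vectors we write
$d(\mathbf x,\hat{\mathbf x})$ for the average of $d$ over the coordinates.

The Bayes risk of a finitely supported law $\pi$ on $\cX$ is
\[
r(\pi)=\inf_{\hat x}\sum_x\pi(x)d(x,\hat x).
\]
We exclude the trivial case $r\equiv0$. On the simplex $\cP$ of laws on a finite
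subset of $\cX$, the function $r$ is concave and vanishes at the vertices. It is
also continuous there: it is upper semicontinuous as an infimum of linear functions,
and every finite concave function on a polytope is lower semicontinuous. For any
observation $Y$, put
\[
r(X|Y)=\E\,r(P_{X|Y}),\qquad r(\bX|Y)=\frac1N\sum_{k=1}^Nr(X_k|Y).
\]
We use the same notation for other functions on $\cP$.

\subsubsection{Sum rate}

The rate of a distributed code is $\sum_kR_k$. A pair $(R,D)$ is \emph{achievable}
by a class of codes if, for every $\epsilon>0$, the class contains a code with rate
at most $R+\epsilon$ and distortion at most $D+\epsilon$.

\begin{defn}
A pair $(a,b)\in[1,\infty)^2$ is \emph{universal} for $d$ if the following holds
for every $N$ and every finite source: whenever $(R,D)$ is achievable by
centralized codes, $(aR,bD)$ is achievable by distributed codes.
\end{defn}

\subsection{Contributions}

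For $a>1$ define
\begin{equation}\label{eq:beta}
\beta_2(a)=a\log\frac a{a-1},\qquad
\beta_1(a)=\beta_2(a)+\sqrt{\beta_2(a)^2-2a(\beta_2(a)-1)}.
\end{equation}
We check in Section~\ref{sec:abs} that the square root is real. Both functions
exceed $1$, and both tend to infinity as $a\downarrow1$.

\begin{thm}\label{thm:exact}
Let $p\in\{1,2\}$ and $d(x,\hat x)=|x-\hat x|^p$ on $\R$. A pair $(a,b)$ is
universal if and only if $a>1$ and $b\ge\beta_p(a)$. Binary Hamming distortion has
the same universal pairs as the case $p=1$.
\end{thm}

In particular, $(c,c)$ is universal for squared error exactly when
$c\ge e/(e-1)$, and for absolute error exactly when $c\ge2$. The same factors govern
dense networks.

\begin{thm}\label{thm:field}
Let $p\in\{1,2\}$, $d(x,\hat x)=|x-\hat x|^p$ and $a,b\ge1$.
\begin{enumerate}
\item Suppose $a>1$ and $b\ge\beta_p(a)$. Let $(R,D)$ be achievable by centralized
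codes for an $L^p$-continuous field, and let $\epsilon>0$. For all large $N$ there is
a distributed code with sum rate at most $aR+\epsilon$ and distortion at most
$bD+\epsilon$, in which every sensor has rate at most $C/N$ for a constant $C$
independent of $N$.
\item For every other pair $(a,b)$ there are a stationary, mean-square continuous
field with values $\pm1$, a pair $(R,D)$ achievable for it by centralized codes,
and an $\epsilon>0$, such that no distributed code has sum rate at most
$aR+\epsilon$ and distortion at most $bD+\epsilon$. This holds for any finite number
of sensors at any fixed locations.
\end{enumerate}
\end{thm}

For other distortion measures we use the less noisy order of K\"orner and
Marton~\cite{km}, at a fixed input law. Let $X,S,S'$ take finitely many values. We
say that $S$ is \emph{less noisy} than $S'$ if $I(U;S)\ge I(U;S')$ for every
finite-valued $U$ with $U\mch X\mch(S,S')$. Equivalently,
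$I(X;U|S)\le I(X;U|S')$ for every such $U$. Let $\kappa(d)$ be the smallest
$\kappa\ge1$ such that, for all finite-valued $X$ in $\cX$,
\begin{equation}\label{eq:kappa}
r(X|S)\le\kappa\,r(X|S')\quad\text{whenever $S$ is less noisy than $S'$}.
\end{equation}
We set $\kappa(d)=\infty$ if there is no such number. This definition involves only
one sample of one sensor.

\begin{thm}\label{thm:general}
A distortion measure $d$ has a universal pair if and only if $\kappa(d)<\infty$.
In that case no pair with $a=1$ is universal, and for $a>1$ the smallest $b$ for
which $(a,b)$ is universal satisfies
\[
1+\kappa(d)\,(\beta_2(a)-1)\ \le\ b\ \le\ \kappa(d)\,\beta_2(a).
\]
\end{thm}

The two bounds coincide when $\kappa(d)=1$, and their ratio always tends to $1$ as
$a\downarrow1$. Our schemes use only single-letter Berger--Tung coding and time
sharing. The theorems therefore also limit what any other method, including
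algebraic and multi-letter codes, can gain over Berger--Tung coding in this problem.

Several ingredients are borrowed. The expansion of mutual information around the
centralized reconstruction is due to Zamir~\cite{zamir} and is used in~\cite{klxl}.
Derivatives of mutual information were related to estimation error in~\cite{gsv},
and for L\'evy channels in~\cite{jvw}. The exponential weights behind $\beta_2$, in
both directions, are those of the randomized ski rental problem~\cite{kmmo}. The
proof for absolute error interpolates a log-partition function, as is done for spin
glasses~\cite{guerra}, and its converse uses hypercontractivity in the spirit
of~\cite{ag}. Passing by duality from a failure of embedding to a communication
lower bound is an idea from the theory of sketching~\cite{ajp,akr}.

\section{Distributed coding}\label{sec:dsc}

\subsection{Encoding and decoding}

We use the following form of the Berger--Tung theorem~\cite{berger,tung}; see
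\cite{cb} for any number of encoders.

\begin{thm}[Berger, Tung]\label{thm:bt}
Let $\bX$ be a finite source, and let $\bU=(U_1,\ldots,U_N)$ be finite-valued with
$P_{\bU|\bX}=\prod_kP_{U_k|X_k}$. Then $(I(\bX;\bU),\,r(\bX|\bU))$ is achievable by
distributed codes.
\end{thm}

The outputs $U_k$ may also be countable or Euclidean. Indeed, quantizing them does
not increase $I(\bX;\bU)$, and along a refining sequence of quantizers the risk
converges by martingale convergence.

If $(R,D)$ is achievable by centralized codes, the reconstruction at a uniformly
chosen time is a finite-valued $\bV$ with $I(\bX;\bV)\le R+\epsilon$ and
$\E d(\bX,\bV)\le D+\epsilon$. The pairs achievable by distributed codes form a
closed convex subset of the nonnegative quadrant, which is preserved by increasing
either coordinate. A point outside this set is strictly separated from it by a
linear form with nonnegative coefficients, and both coefficients can be made positive
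by a small increase. To prove that $(a,b)$ is universal, it is therefore enough to
show that
\begin{equation}\label{eq:goal}
\inf_{\bU}\ \bigl[I(\bX;\bU)+\lambda\,r(\bX|\bU)\bigr]
\ \le\ a\,I(\bX;\bV)+b\lambda\,\E d(\bX,\bV)
\end{equation}
for all finite-valued $(\bX,\bV)$ and all $\lambda>0$, where the infimum is over
product test channels.

\subsection{Sum rate for squared error and general distortion measures}

We look for a channel for which the information in one further observation is
comparable to the current Bayes risk, whatever the current posterior may be. Let
$I(\pi,W)$ be the mutual information across a channel $W$ with input law $\pi$.

For a real function $\phi$ on a finite set, the binary channel
$W_\eta(\pm1|x)=(1\pm\eta\phi(x))/2$ satisfies
\[
I(\pi,W_\eta)=\tfrac12\eta^2\,\Var_\pi\phi+O(\eta^4)
\]
uniformly in $\pi$. Letting $\eta\to0$ shows that
\begin{equation}\label{eq:var}
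\E\,\Var(\phi(X)|S)\le\E\,\Var(\phi(X)|S')
\quad\text{if $S$ is less noisy than $S'$}.
\end{equation}
Thus $\kappa(d)=1$ for squared error, and $W_\eta$ with $\phi(x)=x$ is a channel of
the required kind. In general such a channel is supplied by the next lemma, which is
proved in Appendix~\ref{app:dual}.

\begin{lem}\label{lem:dual}
Let $\kappa=\kappa(d)<\infty$, let $\cP$ be the simplex over a finite subset of
$\cX$, and let $\epsilon>0$. There are a channel $W$ with finite output alphabet and
a number $c\ge0$ such that $J(\pi)=c\,I(\pi,W)$ satisfies
\[
J\le r+\epsilon\quad\text{and}\quad r\le\kappa J+\epsilon\qquad\text{on }\cP.
\]
\end{lem}

\begin{prop}\label{prop:upper}
If $\kappa=\kappa(d)<\infty$ and $a>1$, then $(a,\kappa\beta_2(a))$ is universal.
\end{prop}

\begin{pf}
Fix $\bX,\bV,\lambda,\epsilon$, put $D=\E d(\bX,\bV)$, and take $J=cI(\cdot,W)$ from
Lemma~\ref{lem:dual}. For $\gamma\ge0$, let $U_k^\gamma$ be a list of independent
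outputs of $W$ with input $X_k$. The lengths of the $N$ lists are Poisson with mean
$\gamma c\kappa\lambda/N$, independent of each other and of $(\bX,\bV)$. Put
$F(\gamma)=I(\bX;\bU^\gamma)$.

If $n$ is Poisson with mean $\mu$ and $f$ is bounded, then
$\frac d{d\mu}\E f(n)=\E[f(n+1)-f(n)]$. One further output at sensor $k$ increases
the mutual information by $\E\,I(P_{X_k|\bU^\gamma},W)$. Hence
\begin{equation}\label{eq:deriv}
F'(\gamma)=\kappa\lambda\,J(\bX|\bU^\gamma)
\ge\lambda\,r(\bX|\bU^\gamma)-\lambda\epsilon.
\end{equation}
In the same way, the derivative of $I(\bX;\bU^\gamma|\bV)$ is
$\kappa\lambda J(\bX|\bU^\gamma,\bV)\le\kappa\lambda(D+\epsilon)$. It follows that
\begin{equation}\label{eq:line}
F(\gamma)\le I(\bX;\bV)+I(\bX;\bU^\gamma|\bV)
\le I(\bX;\bV)+\gamma\kappa\lambda(D+\epsilon).
\end{equation}
Let $t=\log\frac a{a-1}$. Then $(a-1)e^\gamma$ is a probability density on $[0,t]$.
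Since $F(0)=0$,
\[
\int_0^t(a-1)e^\gamma\bigl(F(\gamma)+F'(\gamma)\bigr)d\gamma=aF(t)
\le a\,I(\bX;\bV)+\kappa\beta_2(a)\lambda(D+\epsilon).
\]
So $F+F'$ is at most the right side for some $\gamma$. Now use~\eqref{eq:deriv} and
let $\epsilon\to0$ to obtain~\eqref{eq:goal}.
\end{pf}

\subsection{Sum rate for absolute error}\label{sec:abs}

Proposition~\ref{prop:upper} is not sharp for absolute error. We use Gaussian test
channels instead, with a random signal-to-noise ratio whose law is defined next.

Fix $a>1$ and consider the equation
\begin{equation}\label{eq:b}
b^2=2a+2(b-a)\beta_2(a).
\end{equation}
At $b=1$ the left side is smaller than the right side, because
$\log\frac a{a-1}<\frac12(\frac1a+\frac1{a-1})$. So there is exactly one root above
$1$, namely $\beta_1(a)$. In this subsection $b$ denotes that root. For $u\in[0,1]$
put
\begin{equation}\label{eq:path}
\zeta(u)=\frac{b-1}{b-1+u},\qquad
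\sigma(u)=\int_0^u\frac{dv}{\zeta(v)(a-1+v)},\qquad
\alpha=\zeta\sigma,\qquad\tau=\zeta^2\sigma,
\end{equation}
and $K(u)=\frac12\int_u^1(1-v)\sigma'(v)\,dv$. Equation~\eqref{eq:b} says that
$a\sigma(1)=b^2/(2(b-1))$. Writing $1-v=a-(a-1+v)$ in the integral for $K$, we get
\begin{equation}\label{eq:K}
K=\frac{b-1}{4\zeta^2}-\frac{a\sigma}2,\qquad
K\zeta=\frac{b-1+u}4-\frac{a\alpha}2,\qquad
K\zeta^2=\frac{b-1}4-\frac{a\tau}2.
\end{equation}
Since $\sigma(0)=K(1)=0$, these give
\begin{equation}\label{eq:ends}
K(0)=\frac{b-1}4,\qquad a\alpha(1)=\frac b2,\qquad a\tau(1)=\frac{b-1}2.
\end{equation}
On $(0,1)$ both $K$ and $\zeta$ are positive and have negative derivatives, so
$\tau'>0$ by~\eqref{eq:K}. Also $\tau'=\zeta\alpha'+\zeta'\alpha$. Therefore
\begin{equation}\label{eq:signs}
0<\tau'\le\zeta\alpha'\qquad\text{on }(0,1).
\end{equation}

\begin{lem}\label{lem:bits}
Let $\bX,\bV$ be jointly distributed vectors with entries $\pm1$, and let
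$\lambda_j>0$ be weights. Put $U_j^u=\sqrt{\lambda_j\sigma(u)}\,X_j+Z_j$, with
independent standard Gaussian noises $Z_j$. Let $e_j(u)$ be the least probability of
error in guessing $X_j$ from $\bU^u$. Then
\begin{equation}\label{eq:bits}
\int_0^1\Bigl[I(\bX;\bU^u)+\sum_j\lambda_je_j(u)\Bigr]du
\ \le\ a\,I(\bX;\bV)+b\sum_j\lambda_j\Pr(X_j\ne V_j).
\end{equation}
\end{lem}

\begin{pf}
Let $\Lambda=\sum_j\lambda_j$ and $\hat X_j^u=\E[X_j|\bU^u]$. For a function $f$ of
$x\in[0,1]$, write
\[
\langle f\rangle_u=\sum_j\lambda_j\,\E f(|\hat X_j^u|).
\]
The channel at a smaller $u$ is a degraded version of the channel at a larger $u$.
By Jensen's inequality, $\langle f\rangle_u$ is thus nondecreasing in $u$ whenever
$f$ is convex and nondecreasing. We express both sides of~\eqref{eq:bits} through
these averages.

\emph{The left side.} The I-MMSE identity~\cite{gsv} states that
$\frac d{d\sigma}I(\mathbf A;\sqrt\sigma\mathbf A+\mathbf Z)$ is half the total
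minimum mean square error in estimating a square-integrable vector $\mathbf A$.
With $A_j=\sqrt{\lambda_j}X_j$, it gives
$\frac d{du}I(\bX;\bU^u)=\frac12\sigma'\langle1-x^2\rangle_u$. Also
$\sum_j\lambda_je_j(u)=\frac12\langle1-x\rangle_u$. After an exchange of integrals,
the left side of~\eqref{eq:bits} equals
\begin{equation}\label{eq:left}
\frac{b+1}4\,\Lambda-\int_0^1\Bigl\langle-K'(u)x^2+\frac x2\Bigr\rangle_udu,
\end{equation}
where we used $K(0)+\frac12=\frac{b+1}4$.

\emph{The right side.} Let
$\Psi(\mathbf y)=\log\sum_{\mathbf v}P_{\bV}(\mathbf v)e^{\mathbf y\cdot\mathbf v}$.
This function is convex, with $|\partial_j\Psi|\le1$ and
$\partial_j^2\Psi=1-(\partial_j\Psi)^2$. Put
\[
Y_j^u=\sqrt{\lambda_j\tau(u)}\,U_j^u
=\lambda_j\alpha(u)X_j+\sqrt{\lambda_j\tau(u)}\,Z_j,
\qquad\psi(u)=\E\,\Psi(\bY^u).
\]
Then $\psi$ is continuous and $\psi(0)=0$. With $v_j=\partial_j\Psi(\bY^u)$,
Gaussian integration by parts gives, for $0<u<1$,
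\[
\psi'(u)=\sum_j\lambda_j\,\E\Bigl[\alpha'X_jv_j+\frac{\tau'}2(1-v_j^2)\Bigr].
\]
Since $v_j$ is a function of $\bU^u$, we may replace $X_j$ by $\hat X_j^u$. Hence
\begin{equation}\label{eq:psiup}
\psi'(u)\le\frac{\tau'}2\Lambda+\langle h_u\rangle_u,\qquad
h_u(x)=\max_{0\le v\le1}\Bigl(\alpha'xv-\frac{\tau'}2v^2\Bigr).
\end{equation}
To bound $\psi(1)$ from below, remove the noise by Jensen's inequality. Then use
$\Psi(\mathbf y)\ge\E_Q[\mathbf y\cdot\bV]-D(Q\|P_{\bV})$ with $Q=P_{\bV|\bX}$. This
gives
\[
\psi(1)\ge\alpha(1)\sum_j\lambda_j\bigl(1-2\Pr(X_j\ne V_j)\bigr)-I(\bX;\bV).
\]
Multiply by $a$ and combine with~\eqref{eq:ends} and~\eqref{eq:psiup}. We find that
the right side of~\eqref{eq:bits} is at least
\begin{equation}\label{eq:right}
\frac{b+1}4\,\Lambda-a\int_0^1\langle h_u\rangle_u\,du.
\end{equation}

\emph{Comparison.} By~\eqref{eq:left} and~\eqref{eq:right}, it remains to prove
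\begin{equation}\label{eq:g}
\int_0^1\langle g_u\rangle_u\,du\ge0,\qquad
g_u(x)=-K'(u)x^2+\frac x2-a\,h_u(x).
\end{equation}
The function $g_u$ takes negative values, so we need the monotonicity in $u$ noted
at the start. Put $G_u(x)=K(u)(x-\zeta(u))_+^2$. We claim that
$g_u\ge-\partial_uG_u$.

Let $x_0=\tau'/\alpha'$, which lies in $(0,\zeta]$ by~\eqref{eq:signs}. For
$x\ge x_0$ we have $h_u(x)=\alpha'x-\tau'/2$, and differentiating~\eqref{eq:K} shows
that
\[
g_u(x)=-\partial_u\bigl[K(x-\zeta)^2\bigr]=-K'(x-\zeta)^2+2K\zeta'(x-\zeta).
\]
This equals $-\partial_uG_u(x)$ for $x\ge\zeta$, and is nonnegative for
$x_0\le x\le\zeta$. On $(0,x_0]$ we have $h_u(x)=(\alpha'x)^2/(2\tau')$, so
$g_u(x)/x$ is affine. It tends to $\frac12$ at $0$ and is nonnegative at $x_0$, and
hence is nonnegative throughout. The claim follows.

Finally, let $\Gamma(u,v)=\langle G_u\rangle_v$. It is nondecreasing in $v$, and its
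derivative $\partial_1\Gamma$ in the first argument is jointly continuous. Moreover
$\Gamma(0,0)=\Gamma(1,1)=0$, since $\zeta(0)=1$ and $K(1)=0$. For any partition
$(u_i)$ of $[0,1]$,
\[
0=\sum_i\bigl[\Gamma(u_{i+1},u_{i+1})-\Gamma(u_i,u_i)\bigr]
\ge\sum_i\bigl[\Gamma(u_{i+1},u_i)-\Gamma(u_i,u_i)\bigr].
\]
As the mesh tends to zero, we get $\int_0^1\langle\partial_uG_u\rangle_u\,du\le0$.
Together with the claim, this proves~\eqref{eq:g}.
\end{pf}

\begin{prop}\label{prop:absupper}
For $a>1$, the pair $(a,\beta_1(a))$ is universal for absolute error and for binary
Hamming distortion.
\end{prop}

\begin{pf}
For Hamming distortion, Lemma~\ref{lem:bits} with all weights equal to $\lambda/N$
gives~\eqref{eq:goal}.

For absolute error, let $c_0<c_1<\cdots$ be the finitely many values taken by the
entries of $\bX$ and $\bV$. Represent $X_k$ by the bits that record whether
$X_k\ge c_l$, for $l\ge1$, and represent $V_k$ likewise. Give bit $(k,l)$ the weight
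$\lambda(c_l-c_{l-1})/N$. The total weight of the bits that differ is then
$\lambda d(\bX,\bV)$. Sensor $k$ passes its own bits through the channels of
Lemma~\ref{lem:bits}. Thresholding a posterior median of $X_k$ gives a most likely
value of each of these bits. The weighted sum of error probabilities therefore
equals $\lambda r(\bX|\bU^u)$, and~\eqref{eq:bits} again gives~\eqref{eq:goal}.
\end{pf}

\subsection{Reconstructing the continuous field}

We now prove the first part of Theorem~\ref{thm:field}. Write
$\|Y\|=(\E\int_0^1|Y(s)|^pds)^{1/p}$ and fix $\eta>0$. Divide $[0,1]$ into $n_0$
equal cells, so short that $\E|X(s)-X(s')|^p\le\eta^p$ within each cell. Choose one
sensor in each cell, and quantize its sample to finitely many values with $L^p$ error
at most $\eta$. The quantized samples form a finite source. The step function $X'$
that they define satisfies $\|X-X'\|\le2\eta$.

A centralized code yields a finite-valued random function $\hat X$ with
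$I(X;\hat X)\le R+\eta$ and $\|X-\hat X\|\le D^{1/p}+\eta$. Let $V$ be obtained by
averaging $\hat X$ over each cell. Then $I(X';V)\le R+\eta$, and
$\|X'-V\|\le D^{1/p}+3\eta$ by Jensen's inequality. By
Proposition~\ref{prop:upper} or~\ref{prop:absupper}, the chosen sensors have a code
of sum rate at most $a(R+\eta)+\eta$ whose piecewise constant reconstruction
$\tilde X$ satisfies
\[
\|X-\tilde X\|\le b^{1/p}(D^{1/p}+3\eta)+3\eta.
\]
For small $\eta$ these are the required rate and distortion.

The $N$ sensors contain $\lfloor N/n_0\rfloor$ disjoint groups with one sensor in
each cell. Let the groups take equal turns, as in the point-to-point scheme
of~\cite{klxl}. The bounds on sum rate and distortion still hold, and each sensor has
rate at most $(aR+\epsilon)/\lfloor N/n_0\rfloor$. \hfill$\diamond$

\section{Comparison with a reference scheme}\label{sec:ref}

To prove the converse bounds, we compare a distributed code with a reference scheme
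in which groups of sensors cooperate and the fusion center is told a hidden state.
The state is shared by many groups, so a centralized encoder can describe what it
needs of the state at negligible cost per group. A single group, however, cannot tell
from its own data how much it ought to send.

\subsection{Reduction to side information}

Let $\bX$ be a finite source with $n$ entries, jointly distributed with a state $T$
and a finite-valued reconstruction $\hat\bX$. Suppose that $\hat\bX$ lies in a subset
$\cC(T)$ of its range that is determined by $T$. For $\lambda>0$ define
\[
\cL(U)=\frac1\lambda I(\bX;U|T)+r(\bX|U,T),\qquad\cL^*=\inf_U\cL(U),
\]
where $U$ is finite-valued and $U\mch\bX\mch T$.

\begin{lem}\label{lem:reduce}
If $(a,b)$ is universal, then
\begin{equation}\label{eq:reduce}
\cL^*\le\frac a\lambda\,\E\log|\cC(T)|+b\,\E d(\bX,\hat\bX).
\end{equation}
\end{lem}

\begin{pf}
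Draw $T$, and then $L$ conditionally independent copies $(\bX_l,\hat\bX_l)$ of
$(\bX,\hat\bX)$. The vectors $\bX_l$ form a finite source with $nL$ sensors. The joint
entropy of the reconstructions is at most $H(\cC(T))+L\,\E\log|\cC(T)|$, and
$H(\cC(T))$ is finite. By Shannon's rate-distortion theorem, centralized codes achieve
this rate at distortion $\E d(\bX,\hat\bX)$.

Now take a distributed code with sum rate $R$ and distortion $D$. We follow the
converse of Wyner and Ziv~\cite{wz}. Let $\Phi_l$ be the messages of group $l$, and
let $T^m$ be the states in the block. Given $T^m$, the vectors $\bX_l^{(i)}$ are
independent over groups and times. Hence
\[
mR\ge\sum_lH(\Phi_l|T^m)\ge\sum_{l,i}I(\bX_l^{(i)};\Phi_l|T^m),\qquad
mLD\ge\sum_{l,i}r(\bX_l^{(i)}|\Phi_l,T^m).
\]
Once the states at all times other than $i$ are fixed, $\Phi_l$ is an admissible $U$
for the pair $(\bX_l^{(i)},T^{(i)})$. Therefore $R/(\lambda L)+D\ge\cL^*$. Apply this
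to the pair that universality provides, and let $L\to\infty$.
\end{pf}

\subsection{Error analysis}

Our states consist of random lists. Let $(S,V,X)$ take finitely many values, and
let $M\ge1$. Draw $\bS$ from $P_S^n$. Given $\bS$, draw $M$ independent words
$\bV^1,\ldots,\bV^M$ from $P_{V|S}^n$. Choose an independent uniform index $\omega$,
and draw $\bX$ from $P_{X|S,V}^n(\cdot|\bS,\bV^\omega)$. The state is
\[
T=(\bS,\bV^1,\ldots,\bV^M).
\]
Note that $(\bS,\bV^\omega,\bX)$ consists of $n$ independent copies of $(S,V,X)$,
whatever the value of $M$. For the output $U$ of a channel with input $\bX$ and
finite output alphabet, put
\[
\imath=\log\frac{P(U|\bS,\bV^\omega)}{P(U|\bS)}.
\]
The next lemma says that the list lowers the rate or the risk appreciably only when
$\imath$ reaches about $\log M$. Its proof is in Appendix~\ref{app:list}.

\begin{lem}\label{lem:list}
For each $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$, on $d$
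and on the finite range of $X$, such that for all $n$, $M$ and $U$,
\begin{align}
I(\bX;U|T)&\ge I(\bX;U|\bS)-\E(\imath-\log M)_+-\log2,\label{eq:listrate}\\
r(\bX|U,T)&\ge r(X|S)-\bigl[r(X|S)-r(X|S,V)\bigr]\Pr(\imath\ge\log M-C)\nonumber\\
&\qquad-\epsilon-C\Bigl(\frac M{\sqrt n}+\frac{I(\bX;U|T)}n\Bigr).\label{eq:listrisk}
\end{align}
\end{lem}

Below, the parameters of the list are themselves random and are included in the
state, and we apply the lemma conditionally on them. The list sizes are bounded in
terms of $\lambda$ alone. In bounding $\cL^*$ we may assume
$\cL(U)\le\max_{\cP}r$, since a constant $U$ achieves this. Then
$I(\bX;U|T)\le\lambda\max_{\cP}r$, and the last term of~\eqref{eq:listrisk}, averaged
over the parameters, vanishes as $n\to\infty$. We write $o(1)$ for terms that vanish
uniformly in such $U$ when first $n\to\infty$ and then $\lambda\to\infty$.

We also use the following fact. An information density $\imath$ satisfies
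$\E e^{-\imath}\le1$, and hence $\E(-\imath)_+\le1$.

\subsection{Bounding the loss for squared error and general distortion measures}

\begin{prop}\label{prop:lower}
If $a>1$ and $(a,b)$ is universal for $d$, then
$b\ge1+\kappa(d)(\beta_2(a)-1)$.
\end{prop}

\begin{pf}
Let $S$ be less noisy than $S'$. We must show that
\begin{equation}\label{eq:want}
(\beta_2(a)-1)\,r(X|S)\le(b-1)\,r(X|S').
\end{equation}
We may assume $r(X|S)>0$, and scale $d$ so that $r(X|S)=1$. Put $r'=r(X|S')$.

The less noisy relation extends to $n$ independent copies by the usual hybrid
argument. Let $U$ be the output of a channel with input $\bX$, and let
$A_k=(S_1,\ldots,S_{k-1},S'_{k+1},\ldots,S'_n)$. This vector is independent of
$(X_k,S_k,S_k')$, and $(U,A_k)\mch X_k\mch(S_k,S_k')$. A telescoping sum gives
\[
I(\bS;U)-I(\bS';U)=\sum_k\bigl[I(S_k;U,A_k)-I(S'_k;U,A_k)\bigr]\ge0.
\]
Thus $I(\bX;U|\bS')\ge I(\bX;U|\bS)$.

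Let $t=\log\frac a{a-1}$, and let $\theta$ be exponential with mean $1$. If
$\theta\le t$, the state consists of $\theta$ and the list construction with $V=X$
and $M=\lceil e^{\lambda\theta}\rceil$. If $\theta>t$, the state is $(\theta,\bS')$.
In both cases $\bX$ has law $P_X^n$.

Fix a channel from $\bX$ to $U$, and let $\imath=\log[P(U|\bX)/P(U|\bS)]$. Its law
does not depend on $\theta$, and its mean is $I(\bX;U|\bS)$. Let $\Sigma$ have the law
of $\imath_+/\lambda$. By Lemma~\ref{lem:list}, the contribution to $\cL(U)$ of a
given $\theta\le t$ is at least
\[
\E\min\{\Sigma,\theta\}+\Pr(\Sigma<\theta-C/\lambda)-\epsilon-o(1).
\]
For $\theta>t$, use the hybrid inequality, and apply~\eqref{eq:listrisk} to $S'$ with
$V$ constant and $M=1$. The contribution is at least $\E\Sigma+r'-\epsilon-o(1)$.

We now average over $\theta$ for each fixed value $z$ of $\Sigma$. The shift
$C/\lambda$ costs at most $C/\lambda$, since the density of $\theta$ is at most $1$.
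For $z\le t$ we have
\[
\E\min\{z,\theta\}+\Pr(z<\theta\le t)=(1-e^{-z})+(e^{-z}-e^{-t})=1-e^{-t},
\]
and a value $z>t$ contributes no less than $z=t$. Hence
\[
\cL^*\ge1-e^{-t}+e^{-t}r'-\epsilon-o(1).
\]

For the right side of~\eqref{eq:reduce}, choose $\hat\bX$ letter by letter. If
$\theta\le t$, let it be a function of $\bX$ with distortion at most $\epsilon$; it
then has at most $M$ possible values given the state. If $\theta>t$, let it be a
function of $\bS'$ with distortion at most $r'+\epsilon$. Taking the limits
in~\eqref{eq:reduce}, and then letting $\epsilon\to0$, we obtain
\[
1-e^{-t}+e^{-t}r'\le a(1-e^{-t}-te^{-t})+b\,e^{-t}r'.
\]
With $e^{-t}=1-1/a$ this reads $at-1\le(b-1)r'$, which is~\eqref{eq:want}. Taking $S$
and $S'$ constant and $r(P_X)>0$ shows that $(b-1)/(\beta_2(a)-1)\ge1$. This ratio is
therefore at least $\kappa(d)$.
\end{pf}

Propositions~\ref{prop:upper} and~\ref{prop:lower} prove Theorem~\ref{thm:general}.
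For the statement about $a=1$, note that if $(1,b)$ were universal then so would be
$(a,b)$ for all $a>1$, whereas $\beta_2$ is unbounded. Since $\kappa(d)=1$ for squared
error, the case $p=2$ of Theorem~\ref{thm:exact} follows. For that case it is enough
to take $X$ uniform on $\{\pm1\}$ and $S,S'$ constant.

\subsection{Bounding the loss for absolute error}

Here the list contains only a noisy version of $\bX$, and the noise level varies with
the size of the list. We need the two-function form of Bonami's hypercontractive
inequality~\cite{bonami}, \cite[Chapters 9 and 10]{odonnell}. Suppose that
$(\bX,\bV)$ consists of independent pairs of uniform signs with correlation
$\zeta\in[0,1]$, and that $p_1,p_2\ge1$ satisfy $(p_1-1)(p_2-1)=\zeta^2$. Then for all
$f,g\ge0$,
\begin{equation}\label{eq:hyper}
\E\bigl[f(\bX)^{1/p_1}g(\bV)^{1/p_2}\bigr]\le(\E f(\bX))^{1/p_1}(\E g(\bV))^{1/p_2}.
\end{equation}

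\begin{prop}\label{prop:abslower}
If $a>1$ and $(a,b')$ is universal for absolute error or for binary Hamming
distortion, then $b'\ge\beta_1(a)$.
\end{prop}

\begin{pf}
We use sources and reconstructions with values $\pm1$. For these, absolute error and
its Bayes risk are twice their Hamming counterparts, so it suffices to treat Hamming
distortion. Let $b=\beta_1(a)$, take $\zeta,\sigma,\tau$ from~\eqref{eq:path}, and put
\[
\nu(du)=\frac{a-1}{\zeta(u)^2(a-1+u)^2}\,du,\qquad0\le u\le1.
\]
This is a probability measure, because by~\eqref{eq:b} its mass is
\[
\frac{a-1}{(b-1)^2}\int_0^1\Bigl(1+\frac{b-a}{a-1+u}\Bigr)^2du
=\frac{a-1}{(b-1)^2}\Bigl(\frac{b^2}a-1+\frac{(b-a)^2}{a(a-1)}\Bigr)=1.
\]
It has two further properties:
\begin{gather}
z-\int\bigl[\zeta^2(z-\sigma)_++\zeta\,\mathbf 1\{z\ge\sigma\}\bigr]d\nu
=\frac{a-1}a\,(z-\sigma(1))_+\qquad(z\ge0),\label{eq:flat}\\
a\int\tau\,d\nu+b\int(1-\zeta)\,d\nu=1.\label{eq:tight}
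\end{gather}
To see~\eqref{eq:flat}, note that $1-\int_0^v\zeta^2d\nu=\frac{a-1}{a-1+v}$. The left
side is zero at $z=0$. At $z=\sigma(v)$, its derivative in $v$ is
\[
\sigma'(v)\,\frac{a-1}{a-1+v}-\frac{a-1}{\zeta(v)(a-1+v)^2}=0.
\]
Beyond $\sigma(1)$ its slope in $z$ is $\frac{a-1}a$. To see~\eqref{eq:tight},
integrate by parts to get $a\int\tau\,d\nu=a\int\zeta\,d\nu-(a-1)\sigma(1)$, and
observe that
\[
(a-1)\sigma(1)=\int\zeta(u)(a-1+u)\,\nu(du)=b-1+(a-b)\int\zeta\,d\nu.
\]

Draw $u$ from $\nu$. The state consists of $u$ and the list construction in which $S$
is constant, $V$ and $X$ are uniform signs with correlation $\zeta(u)$, and
$M=\lceil e^{\lambda\tau(u)/2}\rceil$. Then $\bX$ is uniform for every $u$. With
$\hat\bX=\bV^\omega$, the right side of~\eqref{eq:reduce} for the pair $(a,b')$ is at
most
\begin{equation}\label{eq:cent}
\frac a2\int\tau\,d\nu+\frac{b'}2\int(1-\zeta)\,d\nu+o(1).
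\end{equation}

Fix a channel from $\bX$ to $U$. Put $\jmath=\log[P(U|\bX)/P(U)]$ and
$\Sigma=2\jmath_+/\lambda$. The law of $\Sigma$ does not depend on $u$, and
$I(\bX;U)\ge\frac\lambda2\E\Sigma-1$. We show that the channel does essentially no
better than a Gaussian channel with the random signal-to-noise ratio $\lambda\Sigma/n$
per entry.

Condition on $u$, and let $\eta>0$, $p_1=1+\eta$ and $p_2=1+\zeta^2/\eta$. For each
output $y$, apply~\eqref{eq:hyper} to $f=P(y|\bX)/P(y)$ and
$g=P(y|\bV^\omega)/P(y)$, both of which have mean $1$. Summing with weights $P(y)$
gives
\[
\E\exp\Bigl(\frac\imath{p_2}-\Bigl(1-\frac1{p_1}\Bigr)\jmath\Bigr)\le1.
\]
Since $0\le p_2(1-1/p_1)\le\zeta^2+\eta$ and $x_+\le e^x$, it follows that
\[
\imath\le\frac\lambda2(\zeta^2+\eta)\Sigma+\Delta,
\qquad\text{where }\Delta\ge0\text{ and }\E\Delta\le p_2\le1+1/\eta.
\]
Put $\Sigma'=\Sigma+\eta(\Sigma+1)/\zeta(1)^2$, so that
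$(\zeta^2+\eta)\Sigma\le\zeta^2\Sigma'-\eta$ for every $u$. Then
\[
\imath-\log M\le\frac\lambda2\zeta^2(\Sigma'-\sigma)-\frac{\lambda\eta}2+\Delta.
\]
For fixed $\epsilon$ and $\eta$, this and Markov's inequality give, uniformly in $u$,
\[
\frac1\lambda\E(\imath-\log M)_+\le\frac{\zeta^2}2\E(\Sigma'-\sigma)_++o(1),\qquad
\Pr(\imath\ge\log M-C)\le\Pr(\Sigma'\ge\sigma)+o(1).
\]
Insert these in Lemma~\ref{lem:list}, where $r(X|S)=\frac12$ and
$r(X|S,V)=\frac{1-\zeta}2$. Average over $u$ and use~\eqref{eq:flat} with
$z=\Sigma'$. The result is
\[
\cL(U)\ge\frac12+\frac12\E\Bigl[\frac{a-1}a(\Sigma'-\sigma(1))_+
-\frac{\eta(\Sigma+1)}{\zeta(1)^2}\Bigr]-\epsilon-o(1).
\]
If $\eta/\zeta(1)^2\le\frac{a-1}a$, the bracket is always at least
$-\eta(\sigma(1)+1)/\zeta(1)^2$. Take the limits in $n$ and $\lambda$, and then let
$\epsilon,\eta\to0$. Lemma~\ref{lem:reduce} and~\eqref{eq:cent} yield
\[
1\le a\int\tau\,d\nu+b'\int(1-\zeta)\,d\nu.
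\]
Comparison with~\eqref{eq:tight} gives $b'\ge b$.
\end{pf}

With Proposition~\ref{prop:absupper} and the unboundedness of $\beta_1$, this
completes the proof of Theorem~\ref{thm:exact}. Appendix~\ref{app:stat} turns the
sources used here into stationary fields, and so proves the second part of
Theorem~\ref{thm:field}.

\section{Examples}\label{sec:examples}

The table lists the smallest universal distortion factor for several rate factors.
For instance, with twice the centralized rate, every $L^2$-continuous field can be
reconstructed with a mean square error about $1.42$ dB above the centralized one.

\begin{center}
\begin{tabular}{l|ccccccc}
rate factor $a$ & 1.1 & 1.25 & 1.5 & 2 & 3 & 5 & 10\\\hline
squared error, $\beta_2(a)$ & 2.638 & 2.012 & 1.648 & 1.386 & 1.216 & 1.116 & 1.054\\
absolute error, $\beta_1(a)$ & 4.469 & 3.244 & 2.526 & 2 & 1.642 & 1.412 & 1.248
\end{tabular}
\end{center}

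We next evaluate $\kappa$ for some other criteria. For a metric $d$ on a finite set,
let $h(d)$ be the smallest $h$ for which some map $\phi$ into Hilbert space satisfies
\[
\|\phi(x)-\phi(y)\|^2\le d(x,y)\le h\,\|\phi(x)-\phi(y)\|^2.
\]

\begin{prop}\label{prop:examples}
\begin{enumerate}
\item For logarithmic loss on a finite alphabet, $\kappa=1$. Its universal pairs are
therefore those of squared error.
\item For a metric $d$ on a finite set $\cX=\hat\cX$, we have
$h(d)\le\kappa(d)\le2h(d)$. In particular, $\kappa\le2$ for Hamming distortion on any
finite alphabet.
\item For $d=|x-\hat x|^p$ on $\R$, we have $\kappa\le2$ if $0<p\le2$, and
$\kappa=\infty$ if $p>2$.
\end{enumerate}
\end{prop}

\begin{pf}
For logarithmic loss, the reconstructions are strictly positive laws $\hat x$, the
distortion is $-\log\hat x(x)$, and $r$ is the entropy. Taking $U=X$ in the definition
of less noisy gives $H(X|S)\le H(X|S')$.

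For the upper bounds, note that~\eqref{eq:var} extends to Hilbert-valued $\phi$ by
summing over coordinates. Let $X,X'$ be independent with law $\pi$, so that
$\Var_\pi\phi=\frac12\E\|\phi(X)-\phi(X')\|^2$. For a metric,
\[
\Var_\pi\phi\le\tfrac12\E d(X,X')\le r(\pi)\le\E d(X,X')\le2h(d)\Var_\pi\phi,
\]
and so $\kappa\le2h(d)$. For $0<p\le2$, Schoenberg's theorem~\cite{schoenberg} gives a
map $\phi$ with $|x-y|^p=\|\phi(x)-\phi(y)\|^2$. Then
$\Var_\pi\phi\le r(\pi)\le2\Var_\pi\phi$, and so $\kappa\le2$.

For the lower bounds, suppose $\kappa<\infty$, and let $\pi_{xy}$ be uniform on
$\{x,y\}$. The quantity $I(\pi_{xy},W)$ is the Jensen--Shannon divergence between two
rows of $W$, which is a squared Hilbert space distance~\cite{ft}. On a finite set,
such squared distances form a closed cone. Letting $\epsilon\to0$ in
Lemma~\ref{lem:dual}, we obtain on each finite subset of $\cX$ a map $\phi$ with
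\[
\|\phi(x)-\phi(y)\|^2\le r(\pi_{xy})\le\kappa\,\|\phi(x)-\phi(y)\|^2.
\]
For a metric, $r(\pi_{xy})=d(x,y)/2$, so $h(d)\le\kappa$. For $p>2$, we have
$r(\pi_{xy})=|x-y|^p/2^p$. The triangle inequality along $0,1,\ldots,n$ then gives
$n^p\le\kappa n^2$ for all $n$, which is impossible.
\end{pf}

\section{Conclusions}\label{sec:concl}

For sources that are memoryless in time, we have found the exact worst-case price of
separate encoding under squared and absolute error. It depends on neither the number
of sensors nor their joint law. For other per-sample criteria, a finite price exists
precisely when a less noisy observation can never be much worse for estimation. This
condition fails for every power of the error above the second.

These are worst-case statements, and a particular field may lose much less. We have not
closed the gap in Theorem~\ref{thm:general} for every distortion measure; Hamming
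distortion on three or more symbols is one remaining case. Our converse also relies on
the sensors not learning the hidden state, so it does not apply when the fusion center
can send feedback. The best factors in that setting remain to be determined.

\appendix

\section{Existence of the test channel in Lemma~\ref{lem:dual}}\label{app:dual}

The functions $J=cI(\cdot,W)$ are continuous and concave on $\cP$, and vanish at its
vertices. They form a convex cone, since a channel may choose at random between two
channels and report its choice.

Suppose that no such $J$ satisfies the two inequalities. Then the convex set of pairs
$(J-r,\ r-\kappa J)$ in $C(\cP)^2$ is disjoint from the open convex set of pairs
$(f,g)$ with $\max f<\epsilon$ and $\max g<\epsilon$. By the Hahn--Banach and Riesz
theorems, a nonzero pair of finite signed measures $(\mu',\mu_0)$ separates the two
sets. The second set is unbounded below in every nonnegative direction, so both
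measures are nonnegative. Thus for every $J$,
\[
\int(J-r)\,d\mu'+\int(r-\kappa J)\,d\mu_0\ge\epsilon\bigl(\mu'(\cP)+\mu_0(\cP)\bigr)>0.
\]
Put $\mu=\kappa\mu_0$. Scaling $J$ up, and separately taking $J=0$, gives
\begin{equation}\label{eq:witness}
\int J\,d\mu\le\int J\,d\mu'\quad\text{for all }J,
\qquad\int r\,d\mu>\kappa\int r\,d\mu'.
\end{equation}

We may assume that both measures have finite support. To see this, take a fine
triangulation of $\cP$. Split the mass of $\mu$ at each point among the vertices of its
cell, preserving the mean. Collapse the mass of $\mu'$ in each cell to its barycenter.
By concavity, the first operation can only decrease $\int J\,d\mu$, and the second can
only increase $\int J\,d\mu'$. The strict inequality survives by the uniform continuity
of $r$.

Next add masses at the vertices of $\cP$ until $\int\pi\,d\mu=\int\pi\,d\mu'$. This
changes none of the integrals in~\eqref{eq:witness}. The two measures now have equal
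total mass, which we normalize to $1$. They are then the laws of the posteriors of one
variable $X$ given finite-valued variables $S$ and $S'$. The first part
of~\eqref{eq:witness} says that $I(X;U|S)\le I(X;U|S')$ for every channel from $X$ to
$U$. The second says that $r(X|S)>\kappa\,r(X|S')$. This
contradicts~\eqref{eq:kappa}. \hfill$\diamond$

\section{Error analysis for random lists}\label{app:list}

We prove Lemma~\ref{lem:list}. Let
\[
\ell=\frac{P(U|T)}{P(U|\bS)}=\frac1M\sum_{w=1}^M\frac{P(U|\bS,\bV^w)}{P(U|\bS)},
\]
where $P(\cdot|\bS,\mathbf v)$ is the law of $U$ when the selected word is $\mathbf v$.
Then $I(\bX;U|T)=I(\bX;U|\bS)-\E\log\ell$. The term $w=\omega$ of the sum is
$e^\imath$. Given $(U,\bS,\omega,\bV^\omega)$, each other term has mean $1$. By
Jensen's inequality,
\[
\E\log\ell\le\E\log(1+e^\imath/M)\le\E(\imath-\log M)_++\log2,
\]
which proves~\eqref{eq:listrate}.

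For~\eqref{eq:listrisk}, let $r_{\max}=\max_{\cP}r$, and use the Euclidean norm on
$\cP$. By uniform continuity there is a $C_1$ with
\begin{equation}\label{eq:modulus}
|r(\pi)-r(\pi')|\le\epsilon/2+C_1\|\pi-\pi'\|^2.
\end{equation}
Choose $\delta\in(0,1)$ with $(4C_1+r_{\max})\delta\le\epsilon/2$. Let
$q_w=\Pr(\omega=w|U,T)$, and call $w$ \emph{heavy} if $q_w>\delta$ and \emph{light}
otherwise. We have $q_\omega=e^\imath/(M\ell)$. Also $\Pr(\ell\le\delta)\le\delta$,
because $\E[1/\ell]\le1$. Hence
\begin{equation}\label{eq:heavy}
\Pr(\omega\text{ is heavy})\le\Pr(\imath\ge\log M+2\log\delta)+\delta.
\end{equation}

Let $\pi_k$ be the posterior of $X_k$ given $(U,T)$. Put
$\rho_{kw}=P_{X|S,V}(\cdot|S_k,V_k^w)$ and $\rho_k=P_{X|S}(\cdot|S_k)$. We approximate
$\pi_k$ in two steps, by
\[
\pi_k'=\sum_wq_w\rho_{kw}\qquad\text{and}\qquad
\pi_k''=\sum_{w\text{ heavy}}q_w\rho_{kw}+\sum_{w\text{ light}}q_w\rho_k.
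\]
Given $(T,\omega)$, the entries of $\bX$ are independent with laws $\rho_{k\omega}$. By
convexity and Pinsker's inequality,
\begin{equation}\label{eq:step1}
\sum_k\E\|\pi_k-\pi_k'\|^2\le2\sum_kI(X_k;U|T,\omega)
\le2I(\bX;U|T,\omega)\le2I(\bX;U|T).
\end{equation}
For the second step, let
$B_{ww'}=\frac1n\sum_k(\rho_{kw}-\rho_k)\cdot(\rho_{kw'}-\rho_k)$. We have
$B_{ww}\le2$. For $w\ne w'$, the summands are independent, have mean zero and are
bounded by $2$ in absolute value. So $\E B_{ww'}^2\le4/n$, and
$\E\max_{w\ne w'}|B_{ww'}|\le2M/\sqrt n$. It follows that
\begin{equation}\label{eq:step2}
\frac1n\sum_k\E\|\pi_k'-\pi_k''\|^2
=\E\sum_{w,w'\text{ light}}q_wq_{w'}B_{ww'}\le2\delta+\frac{2M}{\sqrt n}.
\end{equation}

By the concavity of $r$,
\[
\frac1n\sum_k\E\,r(\pi_k'')\ge
\E\Bigl[\mathbf 1\{\omega\text{ heavy}\}\frac1n\sum_kr(\rho_{k\omega})
+\mathbf 1\{\omega\text{ light}\}\frac1n\sum_kr(\rho_k)\Bigr].
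\]
The two averages on the right have independent terms in $[0,r_{\max}]$, with means
$r(X|S,V)$ and $r(X|S)$. Each differs from its mean by at most $r_{\max}/\sqrt n$ in
expected absolute value. The right side is therefore at least
\[
r(X|S)-\bigl[r(X|S)-r(X|S,V)\bigr]\Pr(\omega\text{ is heavy})-\frac{2r_{\max}}{\sqrt n}.
\]
By~\eqref{eq:modulus}, \eqref{eq:step1} and~\eqref{eq:step2}, replacing $\pi_k''$ by
$\pi_k$ lowers the average risk by at most
\[
\frac\epsilon2+4C_1\Bigl(\delta+\frac M{\sqrt n}+\frac{I(\bX;U|T)}n\Bigr).
\]
Together with~\eqref{eq:heavy}, this gives~\eqref{eq:listrisk} with
$C=\max\{4C_1+2r_{\max},\ 2\log(1/\delta)\}$. \hfill$\diamond$

\section{Stationary fields}\label{app:stat}

We prove the second part of Theorem~\ref{thm:field}. If $a=1$, increase it slightly,
keeping $b<\beta_p(a)$. The proofs of Propositions~\ref{prop:lower}
and~\ref{prop:abslower} provide $n$, $\lambda$ and $(\bX,\hat\bX,T)$, with $\bX$ uniform
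on $\{\pm1\}^n$, for which
\begin{equation}\label{eq:violate}
\cL^*>\frac a\lambda\,\E\log|\cC(T)|+b\,\E d(\bX,\hat\bX).
\end{equation}

Take independent copies $T_0,\ldots,T_{G-1}$ of $T$. Given these, draw independent
pairs $(\bX_g,\hat\bX_g)$ for $g=0,\ldots,GL-1$, where pair $g$ uses the state
$T_{g\bmod G}$. Write the $nGL$ entries of the blocks $\bX_g$ in order on equal arcs of
the circle $\R/\mathbb Z$. Rotate the circle by an independent $\Theta$ that is uniform
on $[0,\frac1{GL})$, and call the resulting field $X(s)$. The law of the sequence of
blocks is invariant under cyclic shifts, so $X$ is stationary. It is mean-square
continuous because $\Pr(X(s)\ne X(s'))\le nGL|s-s'|$.

Fix $\eta>0$. Form a reconstruction from the blocks $\hat\bX_g$ in the same way, using
a quantized value of $\Theta$. A number of quantization levels that does not depend on
$L$ keeps the added distortion below $\eta$. Centralized codes therefore achieve
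\[
R=C_0+GL\,\E\log|\cC(T)|,\qquad D=\E d(\bX,\hat\bX)+\eta,
\]
where $C_0$ does not depend on $L$.

Now take any distributed code, with sum rate $R'$ and distortion $D'$. Let $\Phi_l$ be
the messages of all sensors in the arc $[\frac lL,\frac{l+1}L)$. For every value of
$\Theta$, this arc contains the $G-1$ blocks $lG,\ldots,lG+G-2$. The rest of it is
covered by blocks whose index is $G-1$ modulo $G$. Condition, at all times, on
$\Theta$, on the latter blocks and on all states. The remaining blocks are then
independent, and $\Phi_l$ is a function of those in its own arc. Each state variable
at each time governs at most one of the remaining blocks in that arc. So, when all the
other conditioning variables are fixed, $\Phi_l$ is an admissible $U$ for that block
and its state. The inequalities in the proof of Lemma~\ref{lem:reduce}, summed over
the $(G-1)L$ remaining blocks at each time, give
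\[
\frac{R'}{\lambda GL}+D'\ge\frac{G-1}G\,\cL^*.
\]
By~\eqref{eq:violate}, the right side is strictly larger than
$\frac{aR}{\lambda GL}+bD$ if we take $\eta$ small, then $G$ large, and then $L$ large.
The margin does not depend on the number or the locations of the sensors, which proves
the claim. \hfill$\diamond$

\end{document}
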